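# Optimal Gradient and Proximal Complexity for Nonsmooth Regularized Optimization with Inexact Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f+h$, where $\nabla f$ is Lipschitz continuous, $h$ is lower semi-continuous, neither function need be convex, and $f$, $\nabla f$ and the proximal operator are all inexact. A proximal evaluation has *quality* $\kappa$ if it returns a descent step at least $\kappa$ times as long as some exact step. With constant quality $\kappa_s$, method iR2N of Allaire, Le Digabel and Orban certifies $\epsilon$-stationarity in $O(\kappa_s^{-2}\epsilon^{-2})$ evaluations of $f$ and $\nabla f$. We give a method that uses $O(\epsilon^{-2})$ gradients whatever the quality. It needs values of $f$ only to a fixed accuracy, and their number is bounded independently of $\epsilon$. The qualities $\kappa_j$ may tend to zero: the method stops before $\sum_j\kappa_j^2$ exceeds $O(\epsilon^{-2}+\epsilon^{-1}r^{-1})$, where $r$ is the distance allowed between the output and the point at which a subgradient is taken. For $r=O(\epsilon)$, we prove that this bound is optimal among deterministic methods in every dimension $n\ge2$. Its first term is necessary even for randomized methods and smooth, strongly convex $h$. For a class of nonconvex regularizers that includes all those that are Lipschitz on their domain, we reduce the second term to the cube of a logarithm.

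## 1 Introduction

The subject of this paper is the problem

$$
\min_{x\in\mathbb R^n}\ F(x):=f(x)+h(x), \tag{1}
$$

in which $f$ has a Lipschitz-continuous gradient and $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semi-continuous (lsc). No convexity is assumed.

Allaire, Le Digabel and Orban [1] analyze method iR2N for (1) when $f$, $\nabla f$ and the proximal operator are inexact. They ask that each proximal evaluation return a descent step whose length is at least a fraction $\kappa_s$ of that of an exact step. Their main theorem bounds by $O(\epsilon^{-2})$ the number of iterations needed to make the *inexact* step small. Certifying approximate stationarity for (1) then takes $O(\kappa_s^{-2}\epsilon^{-2})$ evaluations of $f$ and $\nabla f$. The factor $\kappa_s^{-2}$ matters, since their experiments use values down to $\kappa_s=10^{-7}$.

The exponent in $\epsilon^{-2}$ cannot be lowered for gradients, even when $h=0$ [4]. We show that the dependence on $\kappa_s$, the number of objective values, the accuracy requirements and the hypothesis on the proximal operator can all be improved. Our method, sR2N, is a staged variant of iR2N and does not need the Lipschitz constant either. The table compares the two for the stationarity certificate of [1].

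| | iR2N [1] | sR2N (Theorem 1) |
|---|---|---|
| Values of $f$ | $O(\kappa_s^{-2}\epsilon^{-2})$ | $O(1)$ |
| Final accuracy on $f$ | $O(\kappa_s^2\epsilon^2)$ | any fixed, known bound |
| Gradients | $O(\kappa_s^{-2}\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| Final accuracy on $\nabla f$ | $O(\kappa_s\epsilon)$ | $\epsilon/32$ |
| Proximal calls | $O(\kappa_s^{-2}\epsilon^{-2})$, plus those of the subproblem solver | $O(\kappa_s^{-2}\epsilon^{-2})$ in total |
| Quality $\kappa_j$ of call $j$ | $\kappa_j\ge\kappa_s>0$ | $\sum_j\kappa_j^2=\infty$ suffices |

The certificate involves a subgradient at an unknown point within a distance $r$ of the output, and [1] obtains $r=O(\epsilon)$. Our evaluation counts do not depend on $r$. For a class that contains the regularizers tested in [1], the number of proximal calls also keeps its order when $r$ is exponentially small (Theorem 2).

We complement these results with two lower bounds (Theorems 3 and 4). They show that $\sum_j\kappa_j^2$ is the right measure of proximal work, and that the amount used by sR2N is optimal up to a constant factor.

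### Related Research

Method iR2N extends R2 [2] and R2N [6], which use exact evaluations. Dvurechensky [7] treats inexact values and gradients with convex $h$, and tests the objective at every iteration. Marumo and Takeda [14] obtain parameter-free $O(\epsilon^{-2})$ bounds through higher-order regularization. Gu et al. [9] allow nonconvex $h$ and require proximal points that are nearly optimal in value. Garber [8] proves lower bounds for convex problems with a "weak proximal oracle." That oracle competes with the minimizers of the whole problem, and differs from the one studied here.

Reusing one gradient over many inner steps is the idea behind Lan's gradient sliding [13]. Testing the objective only after a series of steps recalls the watchdog technique [5]. The condition $\sum_j\kappa_j^2=\infty$ has counterparts in Zoutendijk's condition for line searches and in weak greedy approximation [17]. The procedure of Section 4 is in the spirit of scaling methods that turn an augmentation oracle into an optimization oracle [16].

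The closest lower bound is due to Hamaguchi, Marumo and Takeda [10]. They show that deterministic methods need $\Omega(\epsilon^{-2})$ *exact* proximal calls, by pairing a known concave quadratic with a convex term that hides a chain function. Theorem 3 uses such a pairing too. Chain functions, random directions and the soft normalization in Section 5 come from Carmon et al. [4]. Oracles that slow the discovery of each link appear for stochastic gradients in [3], and for compressed gradients and zero-respecting methods in [11]. Here we must also handle arbitrary linear terms and step lengths, exact values of $h$, and qualities chosen adaptively. Theorem 4 uses a resisting oracle that hides features at a very small scale, as in [12]. We know of no earlier lower bound for the inexactness condition of [1].

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $P_{\mathcal V}$ for the orthogonal projection onto a subspace $\mathcal V$. Approximations of $f$ and $\nabla f$ are denoted $\widehat f$ and $\widehat\nabla f$. The initial point is $x_0\in\operatorname{dom}h$, and $\Delta:=F(x_0)-\inf F$.

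## 2 Background

### 2.1 Variational Analysis Concepts

The Fréchet and limiting subdifferentials are denoted $\widehat\partial$ and $\partial$; see [15]. If $q$ is differentiable, $\psi$ is proper and $s$ minimizes $q+\psi$, then Fermat's rule gives $-\nabla q(s)\in\widehat\partial\psi(s)\subseteq\partial\psi(s)$. The threshold of prox-boundedness of $\psi$ is the supremum of the $\lambda>0$ for which $\psi+\frac12\lambda^{-1}\|\cdot\|^2$ is bounded below.

### 2.2 Models

As in [1], each $x\in\operatorname{dom}h$ comes with a proper lsc model $\psi(\cdot;x)$ of $h(x+\cdot)$. We denote its threshold by $\lambda_x$. For $v\in\mathbb R^n$ and $\nu>0$, let

$$
m_{\rm cp}(s;x,v,\nu):=v^Ts+\tfrac12\nu^{-1}\|s\|^2+\psi(s;x).
$$

A global minimizer $s_{\rm cp}$ of this function is an *exact step*.

**Definition 1.** A step $d$ has *quality* $\kappa\in[0,1]$ at $(x,v,\nu)$ if

$$
m_{\rm cp}(d;x,v,\nu)\le m_{\rm cp}(0;x,v,\nu) \tag{2}
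$$

and, when $\kappa>0$,

$$
\|d\|\ge\kappa\|s_{\rm cp}\|\quad\text{for some exact step }s_{\rm cp}. \tag{3}
$$

With $\kappa=\kappa_s$, these are inequality (15) and Assumption 6 of [1]. The next definition is the certificate of [1, Theorem 2].

**Definition 2.** A point $x\in\operatorname{dom}h$ is *$(\epsilon,r)$-stationary* if there are $s$ and $u\in\nabla f(x)+\partial\psi(s;x)$ such that $\|s\|\le r$ and $\|u\|\le\epsilon$.

### 2.3 The Complexity of iR2N

By [1, Theorem 1], iR2N finds an inexact step with $\nu_k^{-1}\|d\|<\widehat\epsilon$ in $O(\widehat\epsilon^{-2})$ iterations. By [1, Theorem 2], the corresponding iterate is $(\epsilon,r)$-stationary with $\epsilon$ and $r$ of order $\widehat\epsilon/\kappa_s$. The errors on $f$ and $\nabla f$ must be at most $\kappa_f\|s_k\|^2$ and $\kappa_\nabla\|s_k\|$, and the last step $s_k$ has length $O(\kappa_s\epsilon)$. This gives the first column of the table.

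The factor $\kappa_s^{-2}$ does occur. Take $n=2$, $h=0$, $x_0=0$ and a function $f$ of the first coordinate alone, with slope $-2\epsilon$ up to $\Delta/(4\epsilon)$, that levels off afterwards. On the linear part,

$$
d=2\epsilon\nu_k\kappa_s\bigl(\kappa_s,\sqrt{1-\kappa_s^2}\bigr)
$$

has quality $\kappa_s$. Method iR2N permits $B_k=0$ and $s_k=d$. If $\nu_{\max}$ bounds its step lengths, that run evaluates at least $\Delta/(8\nu_{\max}\kappa_s^2\epsilon^2)$ gradients before it leaves the linear part.

## 3 Algorithm and Complexity Analysis

Our method proceeds in stages. A stage takes inexact proximal steps on a regularized quadratic model built at an anchor $a$. It moves the anchor, and evaluates a new gradient, only after the iterate has traveled a distance of order $\epsilon/\sigma$. The regularization ensures that such a displacement comes with a decrease of order $\epsilon^2/\sigma$, however poor the individual steps are.

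A counter $\xi$ records the decrease that is guaranteed if $\sigma$ is large enough. When it reaches a target $\tau$, a single value of $f$ decides whether $\sigma$ or $\tau$ was too small.

To *anchor at $y$* means to set $a:=y$, evaluate $g:=\widehat\nabla f(a)$, and choose a symmetric matrix $B$ with $\|B\|\le\sigma/4$.

**Algorithm 1** Stage$(x,\sigma,\tau)$

1. Set $\nu:=\min\{1/(2\sigma),\,8r/\epsilon\}$, $y:=x$ and $\xi:=0$. Anchor at $y$.
2. If $\xi\ge\tau$, return *trial* with $y$.
3. Set $v:=g+(B+\sigma I)(y-a)$. Call the proximal oracle at $(y,v,\nu)$ to obtain $d$ and $\kappa$. If the call fails, return *reject*.
4. If $\|d\|<\kappa\nu\epsilon/8$, set $z:=y$, evaluate $\widehat\nabla f(z)$ and end the stage: return *stop* with $z$ if $\|\widehat\nabla f(z)-v\|\le\epsilon/2$, and *reject* if not.
5. Set $y:=y+d$ and $\xi:=\xi+\kappa^2\nu\epsilon^2/512$.
6. If $\sigma\|y-a\|>\epsilon/4$, anchor at $y$ and set $\xi:=\xi+\epsilon^2/(128\sigma)$.
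7. Go to line 2.

**Algorithm 2** sR2N

Given $\epsilon,r>0$, choose $\sigma_0,\tau_0>0$ with $\sigma_0\tau_0\ge\epsilon^2$, and evaluate $\widehat f(x_0)$. For $k=0,1,\dots$:

1. Run Stage$(x_k,\sigma_k,\tau_k)$. If it returns *stop* with $z$, output $z$ and terminate.
2. If it returns *trial* with $y$, evaluate $\widehat f(y)$. The stage is *successful* if
$$(\widehat f+h)(x_k)-(\widehat f+h)(y)\ge\tau_k/2.$$
3. After a successful stage, keep $\widehat f(y)$ and set $(x_{k+1},\sigma_{k+1},\tau_{k+1}):=(y,\sigma_k,2\tau_k)$.
4. After any other stage, set $(x_{k+1},\sigma_{k+1},\tau_{k+1}):=(x_k,2\sigma_k,\tau_k)$.

Any quasi-Newton matrix may serve as $B$ after scaling. Matrices bounded by $\kappa_B$, as in [1], need no scaling if $\sigma_0\ge4\kappa_B$.

### 3.1 Assumptions

The first three assumptions are taken from [1].

**Assumption 1.** $\nabla f$ is Lipschitz continuous with constant $L\ge0$.

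**Assumption 2.** There is $\kappa_h\ge0$ such that, for all $x\in\operatorname{dom}h$ and all $s$,

$$
h(x+s)-\kappa_h\|s\|^2\le\psi(s;x)\le h(x+s)+\kappa_h\|s\|^2 .
$$

**Assumption 3.** $F$ is bounded below.

Assumption 2 gives $\psi(0;x)=h(x)$ and, with (2), keeps all iterates in $\operatorname{dom}h$. The next assumption puts no lower bound on the qualities.

**Assumption 4.** A call at $(x,v,\nu)$ returns $\kappa\in[0,1]$ and a step of quality $\kappa$. It may report failure instead only if $\nu\ge\lambda_x$.

Under the hypothesis of [1], the oracle reports $\kappa_s$. More generally, any descent procedure may be interrupted at any time and report $\min\{1,\|d\|/M\}$, where $M$ is a bound on $\|s_{\rm cp}\|$ such as those in [1, Section 4].

We call *leg* the part of a stage that uses one anchor. A leg ends at line 6 or with the stage. Its *displacement* is the value of $y-a$ when it ends, before the anchor is moved.

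**Assumption 5.** Each value of $f$ has error at most $\tau_0/8$. Each gradient in line 4 has error at most $\epsilon/32$. There is $\kappa_\nabla\ge0$ such that a leg with displacement $s$ satisfies

$$
\|g-\nabla f(a)\|\le\epsilon/32+\kappa_\nabla\|s\|.
$$

Because $\tau_0$ may be taken as large as we like, any known bound on the error in $f$ is acceptable. The last term admits the step-dependent errors of [1]. The algorithm does not use $L$, $\kappa_h$, $\kappa_\nabla$ or $\Delta$.

### 3.2 Complexity Analysis

Assumptions 1–5 are in force throughout this section. We begin with the stopping test, which is valid for every $\sigma$.

**Lemma 1.** If a stage returns *stop* with $z$, then $z$ is $(\epsilon,r)$-stationary.

*Proof.* The strict inequality in line 4 implies $\kappa>0$. By (3), some exact step satisfies $\|s_{\rm cp}\|<\nu\epsilon/8\le r$. Fermat's rule gives

$$
u:=\nabla f(z)-v-\nu^{-1}s_{\rm cp}\in\nabla f(z)+\partial\psi(s_{\rm cp};z),
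$$

and $\|u\|\le(\frac1{32}+\frac12+\frac18)\epsilon<\epsilon$. ∎

The counter $\xi$ is reliable once $\sigma$ reaches

$$
\sigma_{\rm succ}:=4(L+2\kappa_h+2\kappa_\nabla).
$$

**Lemma 2.** Let $\sigma\ge\sigma_{\rm succ}$ and $\sigma\tau\ge\epsilon^2$. Then Stage$(x,\sigma,\tau)$ does not return *reject*. If it returns *trial* with $y$, then $F(x)-F(y)\ge\frac34\tau$.

*Proof.* Assumptions 1–3 give

$$
\psi(s;y)\ge\inf F-f(y)-\nabla f(y)^Ts-\tfrac12(L+2\kappa_h)\|s\|^2 .
$$

Since $\nu^{-1}\ge2\sigma>L+2\kappa_h$, we have $\nu<\lambda_y$, and no call fails. If the stage ends in line 4, the last displacement satisfies $\sigma\|s\|\le\epsilon/4$. Hence

$$
\|\nabla f(y)-v\|\le\tfrac1{32}\epsilon+\bigl(L+\kappa_\nabla+\tfrac54\sigma\bigr)\|s\|\le\tfrac{13}{32}\epsilon, \tag{4}
$$

and the stage returns *stop*.

Now fix a leg and let

$$
q(y):=g^T(y-a)+\tfrac12(y-a)^T(B+\sigma I)(y-a).
$$

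Then $v=\nabla q(y)$ and $\frac34\sigma I\preceq\nabla^2q\preceq\frac54\sigma I$. Consider a step taken in line 5. By (2), Assumption 2, $\kappa_h\le\sigma/8$ and $\sigma\le1/(2\nu)$,

$$
(q+h)(y)-(q+h)(y+d)\ge\Bigl(\frac1{2\nu}-\frac{5\sigma}8-\kappa_h\Bigr)\|d\|^2\ge\frac{\|d\|^2}{8\nu}\ge\frac{\kappa^2\nu\epsilon^2}{512}.
$$

Let $s$ be the displacement of the leg. Because $L/2+\kappa_\nabla\le\sigma/8$,

$$
f(a+s)-f(a)\le g^Ts+\tfrac18\sigma\|s\|^2+\tfrac1{32}\epsilon\|s\|\le q(a+s)-\tfrac14\sigma\|s\|^2+\tfrac1{32}\epsilon\|s\|.
$$

We sum the first estimate over the steps of the leg, use $q(a)=0$, and combine with the second:

$$
F(a)-F(a+s)\ge\sum_{\text{steps}}\frac{\kappa^2\nu\epsilon^2}{512}+\|s\|\Bigl(\frac{\sigma\|s\|}4-\frac\epsilon{32}\Bigr). \tag{5}
$$

If the leg ends at line 6, the last term is at least $\epsilon\|s\|/32\ge\epsilon^2/(128\sigma)$. For any $s$, and so for the final leg, it is at least $-\epsilon^2/(1024\sigma)$. Summing (5) over the legs gives

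$$
F(x)-F(y)\ge\xi-\frac{\epsilon^2}{1024\sigma}\ge\frac34\tau. \qquad ∎
$$

The counter limits the cost of a stage whether or not $\sigma$ is large enough.

**Lemma 3.** Let $\sigma\tau\ge\epsilon^2$. A stage, finite or not, evaluates at most $130\,\sigma\tau\epsilon^{-2}$ gradients, and its calls satisfy

$$
\sum\kappa^2\le1+\frac{512\,\tau}{\nu\epsilon^2}\le\frac{1025\,\sigma\tau}{\epsilon^2}+\frac{64\,\tau}{\epsilon r}.
$$

*Proof.* Whenever line 3 is reached, $\xi<\tau$. The earlier passes have therefore evaluated fewer than $128\sigma\tau\epsilon^{-2}$ gradients in line 6, and their squared qualities sum to less than $512\tau/(\nu\epsilon^2)$. The current pass adds at most one gradient and one call, and line 1 evaluates one gradient. The bounds follow from $1\le\sigma\tau\epsilon^{-2}$ and the definition of $\nu$. ∎

We can now state the main result. Set

$$
\sigma_{\max}:=\max\{\sigma_0,2\sigma_{\rm succ}\},\qquad\tau_{\max}:=\max\{\tau_0,8\Delta\},\qquad J:=\log_2(\sigma_{\max}/\sigma_0).
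$$

**Theorem 1.** Let Assumptions 1–5 hold. Over its entire run, sR2N

1. evaluates at most $1+J+\log_2(\tau_{\max}/\tau_0)$ values of $f$;
2. evaluates at most $260\,\sigma_{\max}\tau_{\max}\,\epsilon^{-2}$ gradients;
3. makes at most $J$ failed proximal calls, and the other calls satisfy
$$
\sum_j\kappa_j^2\le\frac{2050\,\sigma_{\max}\tau_{\max}}{\epsilon^2}+\frac{64\,(2+J)\,\tau_{\max}}{\epsilon r}. \tag{6}
$$

If it terminates, its output is $(\epsilon,r)$-stationary. It does terminate if the oracle gives $\sum_j\kappa_j^2=\infty$ along every infinite sequence of calls.

*Proof.* The errors in the acceptance test total at most $\tau_0/4\le\tau_k/4$. By Lemma 2, a finite stage with $\sigma_k\ge\sigma_{\rm succ}$ either stops or is successful. Thus $\sigma_k\le\sigma_{\max}$ for all $k$. A successful stage decreases $F$ by at least $\tau_k/4$, and the other stages leave $x_k$ unchanged. Success therefore implies $\tau_k\le4\Delta$, so that $\tau_k\le\tau_{\max}$ for all $k$.

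Every stage but the last doubles exactly one of $\sigma_k$ and $\tau_k$. At most $J$ stages double $\sigma_k$, and at most $\log_2(\tau_{\max}/\tau_0)$ double $\tau_k$. This proves the first claim and the bound on failed calls.

The product $\sigma_k\tau_k$ doubles from each stage to the next, so $\sum_k\sigma_k\tau_k\le2\sigma_{\max}\tau_{\max}$. The successful stages and the last stage have distinct values of $\tau_k$, so $\sum_k\tau_k\le(2+J)\tau_{\max}$. Lemma 3 now gives the second claim and (6).

A run that does not terminate makes infinitely many calls, and these satisfy (6). Lemma 1 completes the proof. ∎

With $r=\epsilon/(8\sigma_0)$ and $\kappa_j=\kappa_s$, Theorem 1 gives the second column of the table. With $\kappa_j=j^{-p}$ and $0<p<\frac12$, which [1] does not cover, it gives $O(\epsilon^{-2/(1-2p)})$ proximal calls and the same evaluation counts.

Condition (3) is used only in Lemma 1. If the oracle guarantees only (2), we may run the method as though $\kappa=1$. It then reaches $\nu^{-1}\|d\|<\epsilon/8$, with $\|v-\nabla f(y)\|\le\epsilon$, in $O(\epsilon^{-2})$ calls. This is the conclusion of [1, Theorem 1], obtained with $O(1)$ values of $f$.

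## 4 Refinement of inexact proximal operators

The second term of (6) dominates when $r\ll\epsilon$. A mild condition on $h$ reduces it to a power of a logarithm.

**Assumption 6.** The models are $\psi(s;x)=h(x+s)$, and every call reports a quality of at least a known $\kappa_s>0$. There is a known $G\ge0$ such that

$$
h(x')\ge h(x)-G(1+\|x\|)\|x'-x\|\qquad(x\in\operatorname{dom}h,\ x'\in\mathbb R^n). \tag{7}
$$

Inequality (7) holds whenever $h$ is Lipschitz on its domain. It thus covers the $\ell_p$ norm, the total variation and the indicator of any nonempty closed set, including the nonconvex $\ell_p$ ball of [1]. It also holds for convex $h$ with Lipschitz gradient. It implies $\lambda_x=\infty$, so no call fails.

A long step need not decrease the proximal objective by much. However, if we try a geometric range of step lengths, one of the replies must remove a definite fraction of the *global* optimality gap.

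**Lemma 4.** Let Assumptions 4 and 6 hold. For $y\in\operatorname{dom}h$, $v\in\mathbb R^n$ and $\mu,\delta>0$, define

$$
\varphi(s):=v^Ts+\tfrac12\mu\|s\|^2+h(y+s)-h(y),
$$

$$
\Gamma:=\Bigl(1+\frac G\mu\Bigr)\bigl(\|v\|+G(1+\|y\|)\bigr),\qquad N:=\Bigl\lceil\log_2\Bigl(2+\frac{32\Gamma^2}{\mu\delta}\Bigr)\Bigr\rceil .
$$

At most $6\kappa_s^{-2}N^3$ calls suffice to find $\widehat s$ with $\varphi(\widehat s)\le\min\varphi+\delta$.

*Proof.* Let $\Gamma_0:=\|v\|+G(1+\|y\|)$. By (7), $\varphi(s)\ge\frac12\mu\|s\|^2-\Gamma_0\|s\|$. Hence $\varphi$ attains its minimum, $\min\varphi\ge-\Gamma^2/(2\mu)$, and $\varphi(s)\le0$ implies $\|s\|\le2\Gamma_0/\mu$.

Fix $s$ with $\varphi(s)\le0$. For $\lambda\ge0$, let

$$
E(\lambda):=\varphi(s)-\min_d\bigl\{\varphi(s+d)+\tfrac12\lambda\|d\|^2\bigr\}.
$$

Up to a constant, the function in braces is $m_{\rm cp}(d;y+s,v+\mu s,(\mu+\lambda)^{-1})$. The gap at $s$ is $E(0)$.

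By (7) and the bound on $\|s\|$, we have $\varphi(s+d)\ge\varphi(s)-3\Gamma\|d\|$, so $E(\lambda)\le9\Gamma^2/(2\lambda)$. A minimizer of $\varphi$ lies within $4\Gamma/\mu$ of $s$, so $E(\lambda)\ge E(0)-8\lambda\Gamma^2/\mu^2$. With $\lambda_i:=2^i\mu$, the choice of $N$ yields

$$
E(\lambda_{-N})-E(\lambda_N)\ge E(0)-\delta/2. \tag{8}
$$

A *sweep* calls the oracle on these problems for $-N\le i<N$. Let $d_i$ be the reply and $d_i^\star$ an exact step for which (3) holds. Using $d_i^\star$ as a candidate for $\lambda_{i+1}=2\lambda_i$ shows that

$$
E(\lambda_i)-E(\lambda_{i+1})\le\tfrac12\lambda_i\|d_i^\star\|^2 .
$$

By (2) and (3),

$$
\varphi(s)-\varphi(s+d_i)\ge\tfrac12\lambda_i\|d_i\|^2\ge\kappa_s^2\bigl(E(\lambda_i)-E(\lambda_{i+1})\bigr).
$$

The sweep moves to $s^+:=s+d_i$, where $i$ maximizes $\lambda_i\|d_i\|^2$. Then $\varphi(s^+)\le0$. The $2N$ differences telescope, so (8) gives

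$$
\varphi(s^+)-\min\varphi-\frac\delta2\le\Bigl(1-\frac{\kappa_s^2}{2N}\Bigr)\Bigl(\varphi(s)-\min\varphi-\frac\delta2\Bigr).
$$

Start at $s=0$ and perform $\lceil2N^2\kappa_s^{-2}\rceil$ sweeps. The final gap is at most $\delta/2+e^{-N}\Gamma^2/(2\mu)\le\delta$. ∎

Thus the length condition of [1], when available at all step lengths, yields the value accuracy required in [9], even for nonconvex $h$.

We need that accuracy only at the end of a stage. *Refined sR2N* takes $\nu:=1/(2\sigma)$ in line 1 of Algorithm 1, and $z:=y+\widehat s$ in line 4. Here $\widehat s$ comes from Lemma 4 with

$$
\mu:=4\sigma,\qquad\delta:=\min\Bigl\{\frac{\epsilon^2}{256\sigma},\frac{\epsilon r}{32}\Bigr\}.
$$

**Theorem 2.** Let Assumptions 1–6 hold. Refined sR2N outputs an $(\epsilon,r)$-stationary point and satisfies claims 1 and 2 of Theorem 1. It makes at most

$$
\kappa_s^{-2}\left(\frac{2050\,\sigma_{\max}\tau_{\max}}{\epsilon^2}+6(1+J)\Bigl\lceil\log_2\Bigl(2+\frac{2048\,\Gamma_{\max}^2}{\epsilon\min\{\epsilon,\sigma_0r\}}\Bigr)\Bigr\rceil^3\right)
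$$

proximal calls, where $\Gamma_{\max}$ is the largest $\Gamma$ in its uses of Lemma 4.

*Proof.* When the test on $d$ in line 4 holds, some exact step has $\|s_{\rm cp}\|<\epsilon/(16\sigma)$. Up to a constant, $\varphi=m_{\rm cp}(\cdot;y,v,\nu)+\sigma\|\cdot\|^2$, and $s_{\rm cp}$ minimizes the first summand. Hence every $s$ with $\varphi(s)\le\min\varphi+\delta$ satisfies

$$
\sigma\|s\|^2\le\sigma\|s_{\rm cp}\|^2+\delta,\qquad\text{and so}\qquad\|s\|\le\frac{3\epsilon}{32\sigma}. \tag{9}
$$

Let $s'$ minimize $\varphi+\delta r^{-2}\|\cdot-\widehat s\|^2$. Comparison with $\widehat s$ gives $\|s'-\widehat s\|\le r$ and $\varphi(s')\le\varphi(\widehat s)$, so (9) applies to $s'$. By Fermat's rule,

$$
w:=-v-4\sigma s'-2\delta r^{-2}(s'-\widehat s)\in\partial h(y+s'),\qquad\|v+w\|\le\tfrac{14}{32}\epsilon .
$$

If the stage stops, then $\|\nabla f(z)+w\|\le(\frac1{32}+\frac12+\frac{14}{32})\epsilon<\epsilon$. Thus Lemma 1 remains true.

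If $\sigma\ge\sigma_{\rm succ}$, then (4) and (9) give

$$
\|\widehat\nabla f(z)-v\|\le\tfrac1{32}\epsilon+L\|\widehat s\|+\tfrac{13}{32}\epsilon<\tfrac12\epsilon .
$$

Thus Lemma 2 remains true as well.

The proof of Theorem 1 now applies to the calls in line 3, without the term in $1/(\epsilon r)$. Each use of Lemma 4 ends in *stop* or *reject*, so there are at most $1+J$ of them. Finally, $\mu\delta\ge\epsilon\min\{\epsilon,\sigma_0r\}/64$. ∎

When $\sigma_0\ge\sigma_{\rm succ}$, the quantity $\Gamma_{\max}$ can be bounded in advance. In that case the legs form a single path. By (5), a leg that ends at line 6 decreases $F$ by at least $\epsilon\|s\|/32$. The other legs, one per stage, have displacement at most $\epsilon/(4\sigma_0)$ and increase $F$ by at most $\epsilon^2/(1024\sigma_0)$. Hence $\|y\|=O(\epsilon^{-1})$, and (4) gives $\Gamma_{\max}=O(\epsilon^{-1})$. The number of calls therefore remains $O(\kappa_s^{-2}\epsilon^{-2})$ for $r$ as small as $\exp(-\epsilon^{-2/3})$.

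## 5 Worst-case examples

In this section, $x_0=0$, $\psi(s;x)=h(x+s)$, and $\Delta$ denotes a prescribed bound on the initial gap.

The algorithm knows $f$ completely. A *query* is any tuple $(x,v,\nu,\kappa)$ with $\nu>0$ and $\kappa\in[0,1]$. The reply is $h(x)$ and, if that is finite, a step of quality $\kappa$. The algorithm makes at most $K$ adaptive queries, where $K$ is finite but arbitrary, and then outputs any point. Its *budget* is a bound on $\sum_j\kappa_j^2$ that holds on every run. Evaluations of $h$ are queries with $\kappa=0$, and use none of the budget.

### 5.1 A strongly convex regularizer

Split $x$ into blocks $x_1,\dots,x_T\in\mathbb R^{n_b}$, and let $u_1,\dots,u_T\in\mathbb R^{n_b}$ be unit vectors. Fix a nondecreasing $C^\infty$ function $\gamma$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Set

$$
\rho_j:=\sqrt{1+\|x_j\|^2},\qquad w_j:=x_j/\rho_j,\qquad\zeta_j:=u_j^Tw_j,\qquad\zeta_0:=1,
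$$

$$
\phi(x):=\tfrac12\|x\|^2-4\sum_{j=1}^T\gamma(\zeta_{j-1})(1+\zeta_j).
$$

Each block is normalized separately. As a result, a direction that is only weakly correlated with $u_j$ cannot activate the next term, however far one follows it. Differentiation gives

$$
\nabla_j\phi(x)=x_j-\frac{\alpha_j}{\rho_j}(u_j-\zeta_jw_j),\qquad\alpha_j:=4\gamma(\zeta_{j-1})+4\gamma'(\zeta_j)(1+\zeta_{j+1}), \tag{10}
$$

where the second term of $\alpha_j$ is absent for $j=T$.

**Lemma 5.** There is an absolute constant $\ell$ such that $\|\nabla^2\phi\|\le\ell$. Moreover, $\phi(0)-\inf\phi\le8T$, and $\|\nabla\phi(x)\|>\frac14$ whenever $\zeta_T<\frac12$.

*Proof.* We have $\|\nabla\zeta_j\|\le2$ and

$$
\nabla^2\zeta_j=\rho_j^{-2}\bigl(3\zeta_jw_jw_j^T-u_jw_j^T-w_ju_j^T-\zeta_jI\bigr),
$$

whose norm is at most $6$. Each term in the sum is a fixed smooth function of $(\zeta_{j-1},\zeta_j)\in[-1,1]^2$, and each block occurs in at most two terms. This gives $\ell$. The bound on the gap follows from $\phi(0)=-4$ and $\phi\ge-8T$.

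Let $j\ge1$ be the first index with $\zeta_j<\frac12$, so that $\alpha_j\ge4$. We drop the index and use $\|w\|^2=1-\rho^{-2}$ in (10):

$$
(w-u)^T\nabla_j\phi=\rho(1-\zeta)-\frac1\rho+\frac\alpha\rho\Bigl(1-\zeta^2-\frac\zeta{\rho^2}\Bigr).
$$

If $|\zeta|\le\frac12$, the last parenthesis is at least $\frac14$, and the right-hand side is at least $\rho/2\ge\frac12$. If $\zeta<-\frac12$, that parenthesis is nonnegative, and the right-hand side is at least $\frac32\rho-\rho^{-1}\ge\frac12$. The claim follows from $\|w-u\|<2$. ∎

Given $L,\epsilon>0$, set $\beta:=36\ell\epsilon/L$ and

$$
f(x):=-\tfrac12L\|x\|^2,\qquad h(x):=\tfrac12L\|x\|^2+\frac{L\beta^2}{3\ell}\,\phi(x/\beta). \tag{11}
$$

Then $\frac23LI\preceq\nabla^2h\preceq\frac43LI$ and $\nabla F(x)=12\epsilon\nabla\phi(x/\beta)$. The initial gap is at most $3456\,\ell T\epsilon^2/L$. From now on, $\zeta_j$ and $\alpha_j$ are evaluated at $x/\beta$.

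To answer a query, let $g:=v+\nabla h(x)$ and $M:=\nu^{-1}+\frac43L$. If $g_j=0$, set $d_j:=0$. Otherwise, draw a fresh uniform unit vector $z_j\perp g_j$ and set

$$
e_j:=\kappa\frac{g_j}{\|g_j\|}+\sqrt{1-\kappa^2}\,z_j,\qquad d_j:=-\frac{2\kappa\|g_j\|}M\,e_j. \tag{12}
$$

Every such reply has quality $\kappa$. Indeed, $\|d\|=2\kappa\|g\|/M$ and $g^Td+\frac12M\|d\|^2=0$, which gives (2). Strong convexity gives $\|s_{\rm cp}\|\le\|g\|/(\nu^{-1}+\frac23L)\le2\|g\|/M$, and hence (3).

The next lemma shows that the $u_j$ must be learned one after another, each at a fixed cost in budget.

**Lemma 6.** Let $n_b=800\,TK^2$, and let the $u_j$ be independent and uniform on the unit sphere. If an algorithm has budget at most $T/32$ against (12), its output satisfies $\zeta_T\le\frac14$ with probability at least $\frac34$.

*Proof.* Condition on the algorithm's random seed. We may assume that it makes exactly $K$ queries.

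*An enlarged history.* For each block, maintain a subspace $\mathcal V_j$, initially $\{0\}$. At each query, first adjoin $x_j$ and $v_j$ to $\mathcal V_j$ for all $j$, and then adjoin the vectors $e_j$. At the end, adjoin the blocks of the output. Adjunctions are made one at a time. After each, record the vector adjoined and the new value of $P_{\mathcal V_j}u_j$.

Once all $x_j$ and $v_j$ have been adjoined, the history determines $h(x)$ and all $\zeta_j$ and $\alpha_j$. By (10), $g_j$ is then a known vector of $\mathcal V_j$ plus a known multiple of $u_j$. That multiple vanishes if $\alpha_j=0$. The norm $\|g_j\|$ is also determined. Thus the replies, and hence the next query, are functions of the history.

*Conditional law.* We claim that, given the history, the $u_j$ are independent, and each is uniform among the unit vectors with the recorded projection. Adjoining a vector determined by the history preserves this property, since it reveals at most one more coordinate of a uniform point on a sphere.

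Consider the adjunction of $e_j$. Given the history, the pair $(u_j,e_j)$ is independent of the other $u_i$. It has the same law as $(Qu_j,Qe_j)$ for each orthogonal $Q$ that fixes $\mathcal V_j$ pointwise, because replacing $u_j$ by $Qu_j$ replaces $g_j$ by $Qg_j$. We may therefore replace the pair by $(Qu_j,Qe_j)$, where $Q$ is independent and Haar distributed on that group.

Given $u_j$, $e_j$ and $Qe_j$, the projection of $Qu_j$ onto $\mathcal V_j+\mathbb RQe_j$ is determined. The conditional law of $Q$ is invariant under left multiplication by orthogonal maps that fix this subspace pointwise. Hence $Qu_j$ is uniform on the corresponding sphere. That law depends only on the updated history, which proves the claim.

*Growth of the projections.* Let $\omega_j:=\|P_{\mathcal V_j}u_j\|^2$. Before any adjunction, $\dim\mathcal V_j\le3K$. By the claim, adjoining a vector determined by the history increases $\omega_j$ by at most $1/(n_b-3K)$ in expectation.

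Let $\mathcal W_j:=\mathcal V_j+\mathbb Ru_j$. Adjoining a unit vector $e\notin\mathcal V_j$ increases $\omega_j$ by

$$
\frac{\bigl(e^T(u_j-P_{\mathcal V_j}u_j)\bigr)^2}{1-\|P_{\mathcal V_j}e\|^2}\le\frac{\|P_{\mathcal W_j}e\|^2-\|P_{\mathcal V_j}e\|^2}{1-\|P_{\mathcal V_j}e\|^2}\le\|P_{\mathcal W_j}e\|^2 . \tag{13}
$$

Since $g_j\in\mathcal W_j$ and $z_j\perp g_j$, adjoining $e_j$ increases $\omega_j$ by at most $\kappa^2+\|P_{\mathcal W_j}z_j\|^2$. If $\alpha_j=0$, then $g_j\in\mathcal V_j$ and $e_j\in\mathcal V_j+\mathbb Rz_j$. In that case, (13) with $e=z_j$ bounds the increase by $\|P_{\mathcal W_j}z_j\|^2$ alone. Moreover, $\mathbb E\|P_{\mathcal W_j}z_j\|^2\le3K/(n_b-1)$.

Let $Z$ be the sum, over all blocks and the whole run, of the increases due to vectors determined by the history and of the terms $\|P_{\mathcal W_j}z_j\|^2$. Then

$$
\mathbb EZ\le\frac{T(2K+1+3K^2)}{n_b-3K}\le\frac1{128}.
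$$

By Markov's inequality, $Z\le\frac1{32}$ with probability at least $\frac34$. We work on this event.

*Cost of each block.* Call block $j$ *open* if $\omega_j>\frac1{16}$. For query $i$, let $\pi_i$ be the largest index of an open block just before the $e_j$ are adjoined, with $\pi_i=0$ if there is none. For $j>\pi_i$, the query point has $|\zeta_j|\le\sqrt{\omega_j}\le\frac14$. Thus $\alpha_j=0$ for $j\ge\pi_i+2$.

Suppose that block $T$ is open at the end. Fix $1\le j\le T$, and consider the first adjunction that opens a block $j'\ge j$. Every query whose vector $e_{j'}$ has been adjoined by then has $\pi_i\le j-1$. Such a query contributes a term $\kappa_i^2$ to the bound on $\omega_{j'}$ only if $j'\le\pi_i+1$, which forces $\pi_i=j-1$. Therefore

$$
\sum_{i:\ \pi_i=j-1}\kappa_i^2>\tfrac1{16}-Z\ge\tfrac1{32}.
$$

Summing over $j$ contradicts the budget. Hence block $T$ is not open at the end, and the output has $\zeta_T\le\frac14$. ∎

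**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $cL\Delta\epsilon^{-2}\ge1$ and $K\ge1$. In a suitable dimension, consider any randomized algorithm with at most $K$ queries and budget at most $cL\Delta\epsilon^{-2}$. There is an instance (11) with initial gap at most $\Delta$ on which, with the replies (12), its output is $(\epsilon,\epsilon/L)$-stationary with probability at most $\frac14$.

*Proof.* Take $c:=1/(64\cdot3456\,\ell)$, $T:=\lfloor L\Delta/(3456\,\ell\epsilon^2)\rfloor$ and $n:=800\,T^2K^2$. The gap is at most $\Delta$ and the budget is at most $T/32$. By Lemmas 5 and 6, the output satisfies $\|\nabla F\|>3\epsilon$ with probability at least $\frac34$. By averaging, the same is true for some fixed $u_1,\dots,u_T$. On the other hand, $\nabla h$ is $\frac43L$-Lipschitz, so an $(\epsilon,\epsilon/L)$-stationary point satisfies $\|\nabla F\|\le\frac73\epsilon$. ∎

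The regularizer in (11) is convex and has $\|\nabla h(0)\|=48\epsilon$, so it satisfies (7) with $G=48\epsilon+2L$. The leading term in Theorem 2 is therefore of optimal order for $r\le\epsilon/L$.

### 5.2 A nonconvex regularizer in fixed dimension

Without a bound such as (7), the second term of (6) is needed too, already in the plane.

**Theorem 4.** Let $n\ge2$, $f=0$ and $\Delta\ge32\epsilon r$. Consider any deterministic algorithm with budget at most $\Delta/(36\epsilon r)$. There are a proper lsc $h\ge0$ with $h(0)=\Delta$, and replies of the requested qualities, for which its output is not $(\epsilon,r)$-stationary.

*Proof.* We answer the queries first and construct $h$ afterwards. Let $\mu:=\epsilon/r$. We maintain a finite set $\mathcal P$ of points with assigned values $h(p)=\frac12\mu\|p\|^2+\eta_p$, and a finite set $\mathcal N$ of points with value $+\infty$. Initially, $\mathcal P=\{0\}$, $\eta_0=\Delta$ and $\mathcal N=\emptyset$.

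*The replies.* A query point outside $\mathcal P$ is put in $\mathcal N$. At $p\in\mathcal P$, we return $d=0$ if $\kappa=0$. If $\kappa>0$, define

$$
w:=v+\mu p,\qquad M:=\nu^{-1}+\mu,\qquad q(s):=w^Ts+\tfrac12M\|s\|^2 .
$$

Let $\bar t>0$ solve $\frac12M\bar t^2-\|w\|\bar t=17\epsilon r$, and let $e$ be a unit vector with $w^Te=-\|w\|$. Since $\kappa\le1$, we have $q(\kappa\bar te)\le17\kappa^2\epsilon r$. Choose $t\ge\kappa\bar t$ such that $d:=te$ satisfies

$$
q(d)\le18\kappa^2\epsilon r,\qquad p+d\notin\mathcal P\cup\mathcal N .
$$

Return $d$, and add $p+d$ to $\mathcal P$ with $\eta_{p+d}:=\eta_p-18\kappa^2\epsilon r$. Then (2) holds, because $m_{\rm cp}(d)-m_{\rm cp}(0)=q(d)+\eta_{p+d}-\eta_p$. The budget ensures that $\eta_p\ge\Delta/2\ge16\epsilon r$ for all $p\in\mathcal P$.

*The regularizer.* Let $\bar x$ be the output. Choose $b\notin\mathcal P\cup\mathcal N$ with $\|b\|\le2r$ and $\|b-\bar x\|>r$, lying on no line through two points of $\mathcal P\cup\mathcal N$. This is possible because the two norm conditions define a set of positive volume. The segments $[b,p]$, $p\in\mathcal P$, meet only at $b$ and avoid $\mathcal N$.

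Let $\theta(y):=4\epsilon\min\{\|y-b\|,4r\}$, so that $0\le\theta\le16\epsilon r$. For $0<\rho<\min_p\|p-b\|$, set

$$
h(y):=\tfrac12\mu\|y\|^2+\theta(y)+\bigl(\eta_p-\theta(p)\bigr)\max\Bigl\{0,1-\frac{\|y-p\|}\rho\Bigr\}\qquad(y\in[b,p]),
$$

and $h:=+\infty$ elsewhere. This function is nonnegative and continuous on its compact domain, and it agrees with all assigned values.

*Quality of the replies.* Consider a query at $p$ with $\kappa>0$. For every $s$,

$$
m_{\rm cp}(s)-\tfrac12\mu\|p\|^2\ge q(s).
$$

At $s':=\rho(b-p)/\|b-p\|$, the left-hand side equals $q(s')+\theta(p+s')$. As there are finitely many queries, we may fix $\rho$ so small that this is at most $17\epsilon r$ for all of them. Exact steps exist by compactness, and each satisfies

$$
\tfrac12M\|s_{\rm cp}\|^2-\|w\|\|s_{\rm cp}\|\le q(s_{\rm cp})\le17\epsilon r .
$$

Hence $\|s_{\rm cp}\|\le\bar t$, which proves (3).

*Stationarity.* Let $y=b+te\in\operatorname{dom}h$ with $t>0$ and $\|e\|=1$. Consider the left derivative of $h$ with respect to $t$. The quadratic term contributes at least $\mu(t-2r)$. The term $\theta$ contributes $4\epsilon$ if $t\le4r$, and $0$ otherwise. The last term contributes a nonnegative amount. In all cases, the left derivative is at least $2\epsilon$.

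Every Fréchet subgradient at a point other than $b$ thus has norm at least $2\epsilon$. By taking limits, the same holds for limiting subgradients at such points. Since $\|b-\bar x\|>r$, the output is not $(\epsilon,r)$-stationary. ∎

Together, Theorems 1 and 4 determine the proximal complexity under the hypothesis of [1].

**Corollary 1.** Let $n\ge2$, $L\Delta\ge32\epsilon^2$ and $0<r\le\epsilon/L$. Consider all problems (1) with $L$-Lipschitz $\nabla f$ and initial gap at most $\Delta$. The worst-case number of calls of quality $\kappa_s$ that a deterministic method needs to find an $(\epsilon,r)$-stationary point is

$$
\Theta\Bigl(\frac{\Delta}{\kappa_s^2\,\epsilon\,r}\Bigr).
$$

Method sR2N attains this order with $O(L\Delta\epsilon^{-2})$ gradients and $O(1)$ values of $f$. All constants are absolute.

*Proof.* The lower bound is Theorem 4. For the upper bound, apply Theorem 1 with $\sigma_0=4L$, $\tau_0=\Delta$ and $\kappa_h=\kappa_\nabla=0$, and use $L\epsilon^{-2}\le1/(\epsilon r)$. ∎

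The gradient count is also optimal among bounds that do not depend on $n$. For $h=0$ and sufficiently large $n$, any randomized method that observes values and derivatives of $f$ needs $\Omega(L\Delta\epsilon^{-2})$ evaluations, in the worst case, to reach $\|\nabla f\|\le\epsilon$ [4].

## 6 Discussion

Poor proximal evaluations need not increase the number or the accuracy of the evaluations of the smooth term. Their cost falls on the proximal calls alone, where a call of quality $\kappa$ counts, in the worst case, for a fraction of order $\kappa^2$ of a call of quality one. For a prescribed sequence of qualities, $\sum_j\kappa_j^2=\infty$ guarantees termination by Theorem 1. If the series converges, Theorems 3 and 4 show that, for small $\epsilon$, no number of calls suffices uniformly over the problem class.

These gains come with some restrictions. Unlike iR2N, our method uses the target accuracy and the reported qualities during its iterations. It never decreases $\sigma$, and it limits $\|B\|$ to $\sigma/4$. Our results concern worst-case complexity, and we report no numerical experiments.

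Several questions remain open. We do not know whether the cube of the logarithm in Theorem 2 can be reduced, or whether Theorem 4 extends to randomized methods. The dimension in Theorem 3 grows with the number of queries, and we have not tried to minimize it.
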